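# Singularities without Tuning: How Many Predictors Can a Fixed Shrinkage Prior Afford?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency of shrinkage priors in high-dimensional regression is usually proved by letting a scale parameter vanish, which hides the effect of a singularity at zero. We ask how many predictors $p$ can be handled with $n$ observations when the prior is left fixed. The noise is Gaussian with known variance, the signal has $o(n/\log n)$ bounded non-zero entries, and the prior draws the coefficients independently from one symmetric unimodal law of full support.

We find an explicit critical dimension above which the posterior leaves every ball of fixed radius around the signal, for every normalised design. Its leading constant is exact for regular priors and a class of random designs. As a consequence, a continuous prior of this kind can be consistent only if $p=o(n\log n)$. For these random designs, every such growth rate is attained by some scale mixture of Normals, and the Gambel priors have critical dimension asymptotic to $n/\min(1,bq)$.

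Finally, take a standard Gaussian design, boundedly many non-zero coefficients and $p=n+cn/\log n$ with $0<c<2$. The posterior squared error is then of order $\log n$ for the Horseshoe with fixed scale, and at least $n^{1-o(1)}$ for every fixed non-singular Gambel prior with $q=2$.

## 1 Introduction

Sparse regression is the main testing ground for shrinkage priors. The data are
$$\mathbf y=\mathbf X\boldsymbol\theta^*+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim\mathcal N_n(\mathbf 0,\mathbf I_n),$$
where $\mathbf X\in\mathbb R^{n\times p}$ is observed and most entries of $\boldsymbol\theta^*$ are zero. The posterior is *strongly consistent* if, for every $\rho>0$, its mass on $\{\|\boldsymbol\theta-\boldsymbol\theta^*\|>\rho\}$ tends to zero almost surely.

Whether the prior density should be unbounded at the origin is a long-standing question. Carvalho et al. (2010) showed that the logarithmic singularity of the Horseshoe improves the Kullback–Leibler risk bound at zero; see Polson et al. (2026) for a recent discussion. Much stronger singularities appear in Schmidt and Makalic (2018). On the other hand, contraction results for priors whose scale depends on $n$ and $p$ rest on concentration and tail conditions, and need no singularity (Song, 2020; Song and Liang, 2023).

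De Iorio et al. (2025) study this question through the Gambel priors, a family with parameters $(q,a,b,\xi)$ that is singular exactly when $bq\le1$. Building on Armagan et al. (2013) and Bai and Ghosh (2018), their Theorem 5 gives strong consistency for $a>2/q$ and every $b$, provided that $\xi$ vanishes at a prescribed rate. Their simulations instead fix $\xi=1$, and find almost no difference between the Horseshoe and a nearby non-singular prior.

This leaves open how far a singularity can replace the tuning of $\xi$. We answer that question for fixed symmetric unimodal priors. Write $H_n$ for the prior expectation of $\exp(-n\theta_1^2/2)$. Under the conditions of Section 2, the critical dimension is
$$p_n^*=\frac{n\log n}{2\log(1/H_n)}.\tag{1}$$
Above it, the posterior error diverges for every normalised design. For regular priors and suitable random designs, the squared error is bounded below $p_n^*$ and is at least $n^{1-o(1)}$ above it. A singularity can move $p_n^*$ from $n$ to beyond any given sequence that is $o(n\log n)$, but only a point mass reaches the order $n\log n$. The Horseshoe does not move $p_n^*$ to first order. A finer analysis for Gaussian designs shows that its singularity nevertheless matters in a window of width $2n/\log n$.

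Armagan et al. (2013) ask for results that rule out classes of priors. The closest such results known to us are those of Bhattacharya et al. (2016), who prove suboptimality of global and Laplace-type priors for Normal means, and of Sparks et al. (2015), who characterise consistency of $g$-priors. Sharp thresholds in random-design regression are known when the signal is itself drawn from the prior (Wu and Verdú, 2012; Reeves et al., 2019). Here the signal is deterministic and much sparser than a prior draw. We are not aware of an earlier consistency result for a fixed, continuous, independent prior with $p/n\to\infty$.

Our proofs use tests in the manner of Schwartz (1965), and compare prior masses at two scales as in Castillo and van der Vaart (2012). To locate the threshold we add matching bounds on the marginal likelihood. They show that, in the random designs considered, a large error $R$ costs only about $n\log R$ in log-likelihood after averaging over the prior.

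## 2 Preliminaries

We call $G$ a *shrinkage law* if
$$G(\mathrm du)=w\,\delta_0(\mathrm du)+g(u)\,\mathrm du,\qquad 0\le w<1,$$
where $g$ is even, and is finite, positive and non-increasing on $(0,\infty)$. The prior is $\Pi=G^{\otimes p}$, and $G$ never depends on $n$. For $t>0$ define
$$H(t)=\int e^{-u^2/(2t^2)}\,G(\mathrm du),\qquad d(t)=\frac{tH'(t)}{H(t)},$$
and set $H_n=H(n^{-1/2})$ and $d_n=d(n^{-1/2})$.

If a Normal mean with prior $G$ is observed to be zero, with noise variance $t^2$, then its posterior variance is $t^2d(t)$. Thus $d(t)\in(0,1]$ is the fraction of a degree of freedom used by a null coefficient. It is related to the effective number of parameters of Piironen and Vehtari (2017).

We call $G$ *regular* if
$$\limsup_{t\downarrow0}\ d(t)\,\frac{\log t}{\log H(t)}\le1.$$
In words, the slope of $\log H$ against $\log t$ does not asymptotically exceed its average over the coarser scales. All proofs are in the Supplement.

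**Proposition 1.** *The shrinkage laws in Table 1 are regular and have the stated asymptotics.*

*Table 1: Critical dimensions. Here $\beta=\min(1,bq)$ and $\alpha,C>0$.*

| Prior | $d(t)$ as $t\downarrow0$ | $p_n^*\sim$ |
|---|---|---|
| Gambel $(q,a,b,\xi)$, unfolded | $\to\beta$ | $n/\beta$ |
| $w=0$ and $g(u)\sim Cu^{-1}(\log\frac1u)^{-1-\alpha}$ as $u\downarrow0$ | $\sim\alpha/\log\frac1t$ | $\dfrac{n\log n}{2\alpha\log\log n}$ |
| Spike-and-Slab: $w>0$ and $g$ bounded | $O(t)$ | $\dfrac{n\log n}{2\log(1/w)}$ |

The second row contains the log-$t$ prior of Schmidt and Makalic (2018) with $\alpha$ degrees of freedom and its other parameters fixed.

The dimension $p=p_n$ and the signal are deterministic. The design may be deterministic, or random and independent of $\boldsymbol\epsilon$. We use the following assumptions, with constants $A$ and $K\ge1$.

- **(S)** $\boldsymbol\theta^*$ has $s_n=o(n/\log n)$ non-zero entries, each at most $A$ in absolute value.
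- **(D1)** $\sum_{i,j}X_{ij}^2\le Knp$ for all large $n$, almost surely.
- **(D2)** The rows $\mathbf x_i$ are independent, and $\mathbf x_i'\mathbf v$ has a density bounded by $K$ for every unit vector $\mathbf v$.

Condition (D1) is only a normalisation. Both design conditions hold for independent centred Gaussian rows whose covariance eigenvalues stay in a compact subset of $(0,\infty)$.

**Remark 1.** We use (D2) in place of condition (H2) of De Iorio et al. (2025). That condition asks for bounded $\lambda_{\max}(\mathbf X'\mathbf X/n)$ and for well-conditioned sets of $n$ columns. If it is read uniformly over these sets, no design sequence with $p>n$ satisfies it. Indeed, any $n+1$ columns have a unit null vector. Deleting the column with the smallest coefficient in absolute value leaves a matrix $\mathbf X_J$ with $\lambda_{\min}(\mathbf X_J'\mathbf X_J/n)=O(1/n)$.

We write $B_R=\{\boldsymbol\theta:\|\boldsymbol\theta-\boldsymbol\theta^*\|\le R\}$ and omit $\mathbf X$ from the conditioning. Almost sure statements hold whatever the dependence between the data sets for different $n$. All results also hold along subsequences.

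## 3 Consistency

### 3.1 A lower bound for every design

The first result needs neither regularity of the prior nor randomness of the design.

**Theorem 1.** *Let $G$ be any shrinkage law, and assume (S) and (D1).*

1. *If $\liminf p\,d_n/n>0$, then $\Pi(B_\rho\mid\mathbf y)\to0$ almost surely for some $\rho>0$.*
2. *If $\liminf p/p_n^*>1$, then $\Pi(B_R\mid\mathbf y)\to0$ almost surely for every $R>0$.*

The two obstructions are different. In the first, the null coefficients use a fixed proportion of the $n$ degrees of freedom. In the second, they leave the neighbourhood of the origin altogether. Keeping all of them near zero costs about $p\log(1/H_n)$ in log prior mass, while letting them fit the data freely costs about $\frac n2\log n$ in log marginal likelihood. Equating the two gives (1). Both failures occur even when $\boldsymbol\theta^*=\mathbf 0$.

### 3.2 Sharpness

**Theorem 2.** *Let $G$ be a regular shrinkage law, and assume (S), (D1) and (D2).*

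1. *If $\limsup p/p_n^*<1$, then $\Pi(B_M\mid\mathbf y)\to1$ almost surely for some constant $M$. In this case, the posterior is strongly consistent if and only if $p\,d_n=o(n)$.*
2. *If $\liminf p/p_n^*>1$, then $\Pi(B_{n^{1/2-\eta}}\mid\mathbf y)\to0$ almost surely for every $\eta>0$.*

In the last two rows of Table 1 we have $p_n^*d_n=o(n)$. For these priors, the posterior passes directly from strong consistency to a squared error of at least $n^{1-o(1)}$ as $p/p_n^*$ crosses one.

Under the same assumptions, a fixed Gambel prior is consistent exactly when $p=o(n)$. Its error stays bounded up to $n/\min(1,bq)$, so a power singularity moves the familiar breakdown point $p=n$ by the factor $1/(bq)$. The tail parameter $a$ and the scale $\xi$ do not affect this threshold.

Optimising over the prior gives the limit of what a singularity can achieve.

**Corollary 1.**

1. *Assume (S) and (D1). If a shrinkage law gives a consistent posterior, even only in probability, then $p=O(n\log n)$. If the law has no atom, then $p=o(n\log n)$.*
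2. *For every sequence $p_n=o(n\log n)$ there is a fixed, absolutely continuous scale mixture of Normals whose posterior is strongly consistent whenever (S), (D1) and (D2) hold.*

No single continuous shrinkage law serves all these sequences, since it fails at $p=\lceil2p_n^*\rceil=o(n\log n)$.

## 4 Horseshoe-type priors near $p=n$

The Horseshoe and all non-singular Gambel priors have $p_n^*\sim n$. To distinguish them we need the order of the posterior error when $p/n\to1$. It is determined by the equation
$$p\,d(t)+t^{-2}=n.\tag{2}$$

**Theorem 3.** *Let $\mathbf X$ have independent $\mathcal N(0,1)$ entries and assume (S). Let $G$ be a scale mixture of Normals without an atom, under which $\log|\theta_1|$ has a log-concave density. This includes every Gambel prior with $q\le2$. Let $t=t_n\ge n^{-1/2}$ satisfy $(s_n+1)t^2\log n\to0$, and put $\Delta=1+\|\boldsymbol\theta-\boldsymbol\theta^*\|^2$.*

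1. *If $p\,d(t)+t^{-2}\ge n$ for all large $n$, then $\Pi(\Delta<e^{-7}nt^2\mid\mathbf y)\to0$ almost surely.*
2. *If $p\,d(t)+t^{-2}\le n$ for all large $n$, then $\Pi(\Delta>e^{7}nt^2\mid\mathbf y)\to0$ almost surely.*

When the solution of (2) meets the condition on $t$, it therefore gives $\Delta$ up to a universal factor.

Say that the squared error *has order* $r_n$ if, for some $C$, the posterior probability of $r_n/C\le\|\boldsymbol\theta-\boldsymbol\theta^*\|^2\le Cr_n$ tends to one almost surely. Bounds with $o(1)$ in the exponent are understood in the same posterior sense.

**Corollary 2.** *Let $\mathbf X$ have independent $\mathcal N(0,1)$ entries, assume (S) with $s_n$ bounded, and let $G$ be a Gambel prior with $q=2$.*

1. *If $p=n$, the squared error has the order given in Table 2.*
2. *Let $p=n+(c+o(1))\,n/\log n$ with $c>0$.*
   - *For $b<1/2$, the squared error has order $1$.*
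   - *For $b=1/2$, it has order $\log n$ if $c<2$, and is $n^{1-2/c+o(1)}$ if $c>2$.*
   - *For $b>1/2$, it is at least $n^{1-o(1)}$.*

*Table 2: Order $r_n$ of the posterior squared error at $p=n$, for $q=2$.*

| $b<\frac12$ | $b=\frac12$ | $\frac12<b<\frac32$ | $b=\frac32$ | $b>\frac32$ |
|---|---|---|---|---|
| $1$ | $\log n$ | $n^{(2b-1)/(2b+1)}$ | $\sqrt{n/\log n}$ | $\sqrt n$ |

**Example 1.** De Iorio et al. (2025) compare the Horseshoe ($b=0.5$) with two non-singular priors, Gambel 1 ($b=0.52$) and Gambel 2 ($b=1.6$). In the setting of Corollary 2, their squared errors at $p=n$ have orders $\log n$, $n^{1/51}$ and $\sqrt n$. After adding $\lfloor n/\log n\rfloor$ predictors, the order is still $\log n$ for the Horseshoe, while both other errors are at least $n^{1-o(1)}$. The exponent $1/51$ indicates how slowly the first two priors separate, so there is no conflict with their similar behaviour in simulations.

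## 5 Conclusion

For fixed independent shrinkage laws, a singularity can replace tuning only to a limited extent. It increases the admissible dimension by a factor that is $o(\log n)$, and every such factor is attainable in the random designs considered here. Consistency with polynomially more predictors than observations requires leaving this class, for instance through a vanishing scale or a global hyperprior. Close to $p=n$, however, even a logarithmic singularity can change the order of the error.

Our results concern the whole posterior and a known noise variance. They do not give the risk of the posterior mean, and they do not cover hierarchical priors with a random global scale or mixing weight.

# Supplement

## S.1 Proofs

### S.1.1 Auxiliary results

"Eventually" means almost surely for all large $n$. By Markov's inequality and the Borel–Cantelli lemma, any non-negative random variables $U_n$ satisfy
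$$U_n\le n^2\,\mathbb EU_n\quad\text{eventually}.\tag{S.1}$$

Differentiating under the integral gives
$$H'(t)=t^{-3}\int u^2e^{-u^2/(2t^2)}g(u)\,\mathrm du=\int z^2e^{-z^2/2}g(tz)\,\mathrm dz.\tag{S.2}$$
Hence $H$ is increasing and concave, with $H(0+)=w$ and $H(\infty)=1$. It follows that $0<d\le1$ and
$$d(Mt)\le M\,d(t)\quad(M\ge1),\qquad H(Mt)\le H(t)\,e^{(M-1)d(t)}\quad(M>0).\tag{S.3}$$
The tilted law $G_t(\mathrm du)=e^{-u^2/(2t^2)}G(\mathrm du)/H(t)$ is symmetric and unimodal. By (S.2), its variance is
$$t^2d(t)\ge t^3H'(t)\ge\min(t,1)^3H'(1).\tag{S.4}$$

Write $\mathbf h=\boldsymbol\theta-\boldsymbol\theta^*$. Among closed intervals of a given length, the centred one has the largest $G$-mass. The Gaussian kernel is a mixture of indicators of centred intervals, so for all $R,t>0$
$$\int e^{-\|\mathbf h\|^2/(2t^2)}\,\mathrm d\Pi\le H(t)^p,\qquad \Pi(B_R)\le e^{R^2/(2t^2)}H(t)^p.\tag{S.5}$$

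Put
$$L=\exp\{\boldsymbol\epsilon'\mathbf X\mathbf h-\tfrac12\|\mathbf X\mathbf h\|^2\},\qquad N(B)=\int_BL\,\mathrm d\Pi,\qquad Z=N(\mathbb R^p).$$
Then $\Pi(B\mid\mathbf y)=N(B)/Z$. For fixed $\mathbf h$ and $f\ge0$ we have $\mathbb E[f(\boldsymbol\epsilon)L]=\mathbb Ef(\boldsymbol\epsilon+\mathbf X\mathbf h)$. In particular, $\mathbb EN(B)=\Pi(B)$.

We also use the theorem of Prékopa (1973) that marginals, and hence convolutions, of log-concave functions are log-concave.

**Lemma 1.** *Assume (S) and (D1). Eventually, uniformly in $t\ge n^{-3/5}$,*
$$Z\ge e^{-o(n)}H(t)^p\max\left\{e^{-nV/2},\ [e(1+V)]^{-n/2}\right\},\qquad V=Kp\,t^2d(t).$$

*Proof.* Let $Q$ be the product law whose $j$th factor is $G_t$ if $\theta_j^*=0$, and is uniform on $[-1/n,1/n]$ otherwise. We have $G\ge H(t)G_t$, and $g\ge g(A+1)$ on $[-A-1,A+1]$. So the prior law of $\mathbf h$ dominates $c_nH(t)^pQ$, where
$$c_n=\min\{1,2g(A+1)/n\}^{s_n}=e^{-o(n)}.$$

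Set $f(\mathbf z)=\int e^{-\|\mathbf z-\mathbf X\mathbf h\|^2/2}\,Q(\mathrm d\mathbf h)$. Symmetry of $Q$ and $\cosh\ge1$ give $\int L\,\mathrm dQ\ge f(\mathbf 0)$. Thus $Z\ge c_nH(t)^pf(\mathbf 0)$.

By (S.4), for large $n$ every factor of $Q$ has variance at most $t^2d(t)$. Hence $\int\|\mathbf X\mathbf h\|^2\,\mathrm dQ\le nV$, and Jensen's inequality gives $f(\mathbf 0)\ge e^{-nV/2}$.

For the second bound, note that $Q$ is a mixture of uniform laws on centred, possibly degenerate, boxes. Each box contributes to $f$ an even log-concave function. Therefore $f$ is maximal at $\mathbf 0$. Now $(2\pi)^{-n/2}f$ is the density of a random vector whose mean squared norm is at most $n(1+V)$. Its entropy is at least $-\log\{(2\pi)^{-n/2}f(\mathbf 0)\}$, and at most the Gaussian value $\frac n2\log\{2\pi e(1+V)\}$. This gives $f(\mathbf 0)\ge[e(1+V)]^{-n/2}$. ∎

**Lemma 2.** *Assume (D2).*

1. *The events $E_n=\{\|\boldsymbol\epsilon\|^2\le2n\}$ hold eventually, and for every $R>0$*
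$$\mathbb E\big[1_{E_n}N(B_R\setminus B_{R/2})\big]\le(20K/R)^nH(R/\sqrt n)^p.\tag{S.6}$$
2. *For every $\rho>0$ there are $\zeta>0$ and events $E_n'$, holding eventually, such that $\mathbb E[1_{E_n'}L]\le e^{-2\zeta^2n}$ whenever $\|\mathbf h\|\ge\rho$.*

*Proof.* The probability of $E_n^c$ is exponentially small. The coordinates of $\boldsymbol\epsilon+\mathbf X\mathbf h$ are independent, with densities bounded by $K/\|\mathbf h\|$. A ball of radius $\sqrt{2n}$ in $\mathbb R^n$ has volume at most $(4\pi e)^{n/2}\le6^n$. Hence $\mathbb E[1_{E_n}L]\le(6K/\|\mathbf h\|)^n$. Integrating over $R/2<\|\mathbf h\|\le R$ and using (S.5) with $t=R/\sqrt n$ proves (S.6), because $12\sqrt e<20$.

For the second part let $T(\mathbf z)=n^{-1}\sum_ie^{-z_i^2/2}$, so that $\mathbb ET(\boldsymbol\epsilon)=2^{-1/2}$. If $\|\mathbf h\|\ge\rho$, then $|\mathbf x_i'\mathbf h|>\rho/(4K)$ with probability at least $1/2$. So for some $\zeta=\zeta(\rho,K)>0$,
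$$\mathbb ET(\boldsymbol\epsilon+\mathbf X\mathbf h)=\frac1{n\sqrt2}\sum_i\mathbb Ee^{-(\mathbf x_i'\mathbf h)^2/4}\le2^{-1/2}-2\zeta.$$
Take $E_n'=\{T(\boldsymbol\epsilon)\ge2^{-1/2}-\zeta\}$. Hoeffding's inequality bounds both $1-\mathbb P(E_n')$ and $\mathbb E[1_{E_n'}L]$ by $e^{-2\zeta^2n}$. ∎

From now on let
$$\ell(x)=-\log H(e^{-x}),\qquad x_n=\tfrac12\log n,\qquad m=p/p_n^*.$$
The function $\ell$ is positive and increasing, with $\ell'(x)=d(e^{-x})$, and
$$H_n^p=e^{-p\ell(x_n)}=e^{-mnx_n}.\tag{S.7}$$
Regularity means that $\limsup_{x\to\infty}x\ell'(x)/\ell(x)\le1$.

### S.1.2 Proof of Proposition 1

The Gambel density is a mixture of Exponential Power densities, so it defines a shrinkage law. By Theorem 1 of De Iorio et al. (2025), it is proportional to $\Psi(a+1/q,\,1+1/q-b,\,C|u|^q)$, where $\Psi$ is the Tricomi function. As $u\downarrow0$, it is asymptotic to a constant times $u^{bq-1}$, $\log(1/u)$ or $1$, according as $bq<1$, $bq=1$ or $bq>1$ (Abramowitz and Stegun, 1964, §13.5).

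So in the first row $g$ is regularly varying at zero with index $\beta-1$. The same holds in the second row with $\beta=0$. In both cases (S.2) gives
$$H'(t)/g(t)\to\int|z|^{1+\beta}e^{-z^2/2}\,\mathrm dz.$$
Dominated convergence applies because $g(tz)/g(t)\le1$ for $|z|\ge1$, while $g(tz)/g(t)\le2z^{-2}$ for $|z|\le1$ and small $t$ by Potter's bounds (Bingham et al., 1987, §1.5).

In the first row, Karamata's theorem gives $H(t)\sim tH'(t)/\beta$. Hence $\ell'(x)\to\beta$ and $\ell(x)\sim\beta x$. In the second row, integration gives $H(t)\sim C'(\log\frac1t)^{-\alpha}$, so $\ell'(x)\sim\alpha/x$ and $\ell(x)\sim\alpha\log x$. In the third row $H'$ is bounded, so $\ell'(x)=O(e^{-x})$ and $\ell(x)\to\log(1/w)$.

The limits of $x\ell'(x)/\ell(x)$ are $1$, $0$ and $0$. The last column follows from $p_n^*=nx_n/\ell(x_n)$. ∎

### S.1.3 Proof of Theorem 1

*Part 1.* Take $t=(2Kn)^{-1/2}$. By (S.3), $d(t)\ge d_n/\sqrt{2K}$, so $p\,d(t)\ge cn$ for some $c>0$ and all large $n$. In Lemma 1 we have $nV/2=p\,d(t)/4$. Hence, eventually,
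$$Z\ge H(t)^p\exp\{-p\,d(t)/4-o(n)\}.$$
By (S.1), (S.5) at scale $t/2$, and (S.3) with $M=1/2$, eventually
$$N(B_\rho)\le n^2e^{4K\rho^2n}H(t/2)^p\le n^2H(t)^p\exp\{4K\rho^2n-p\,d(t)/2\}.$$
The ratio tends to zero if $4K\rho^2<c/4$.

*Part 2.* Here $m\ge1$ for large $n$, and $p\le mnx_n/\ell(0)$ by (S.7). Apply Lemma 1 with $t=\log n$. Since $H(\log n)\to1$, we have $p\log(1/H(t))=o(mnx_n)$. Since $V\le Kp(\log n)^2$,
$$\tfrac n2\log\{e(1+V)\}\le nx_n+\tfrac n2\log m+O(n\log\log n)=nx_n+o(mnx_n).$$
Therefore, eventually,
$$\log Z\ge-nx_n-o(mnx_n).\tag{S.8}$$
On the other hand, (S.1), (S.5) and (S.7) give $N(B_R)\le n^2\exp\{nR^2/2-mnx_n\}$ eventually. The ratio is at most $\exp\{-(m-1)nx_n+o(mnx_n)\}$. This tends to zero because $(m-1)/m$ is bounded away from zero. ∎

### S.1.4 Proof of Theorem 2

Integrating the regularity condition shows that for every $\gamma>0$ there is $x_*>0$ with
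$$\ell(x')\ge(x'/x)^{1+\gamma}\ell(x)\qquad(x_*\le x'\le x).\tag{S.9}$$

*Part 1, boundedness.* Choose $\delta>0$ with $m\le1-2\delta$ for large $n$, and take $\gamma=\delta$. For large $n$ and all $z\ge0$,
$$\ell(x_n)-\ell(x_n-z)\le(1+\delta)\,z\,\ell(x_n)/x_n.$$
For $z\le x_n-x_*$ this follows from (S.9) and Bernoulli's inequality. For larger $z$ the right side exceeds $\ell(x_n)$. Multiplying by $p$ and using $(1+\delta)m\le1-\delta$, we obtain
$$H(R/\sqrt n)^p\le R^{(1-\delta)n}H_n^p\qquad(R\ge1).\tag{S.10}$$
Differentiating at $R=1$ gives $p\,d_n\le n$. Lemma 1 with $t=n^{-1/2}$ then has $V\le K$, so $Z\ge e^{-Kn}H_n^p$ eventually.

Let $M\ge1$. Sum (S.6) over $R=2^kM$, $k\ge1$, and use (S.10). For large $n$,
$$\mathbb E[1_{E_n}N(B_M^c)]\le(20KM^{-\delta})^nH_n^p\sum_{k\ge1}2^{-k\delta n}\le(20KM^{-\delta})^nH_n^p.$$
By (S.1), eventually $\Pi(B_M^c\mid\mathbf y)\le n^2(20Ke^KM^{-\delta})^n$. This tends to zero when $M$ is large.

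*Part 1, consistency.* Necessity of $p\,d_n=o(n)$ follows from Theorem 1 along a subsequence. Conversely, suppose that $p\,d_n=o(n)$. Then $V\to0$ at $t=n^{-1/2}$, so $Z\ge e^{-o(n)}H_n^p$ eventually.

Fix $\rho>0$ and take $\zeta$ from Lemma 2. By (S.5) at scale $M/(\zeta\sqrt n)$ and (S.3),
$$\Pi(B_M)\le H_n^p\exp\{\zeta^2n/2+(M/\zeta)\,p\,d_n\}.$$
Lemma 2 now gives
$$\mathbb E[1_{E_n'}N(B_M\setminus B_\rho)]\le H_n^p\exp\{-\tfrac32\zeta^2n+o(n)\}.$$
By (S.1), $\Pi(B_M\setminus B_\rho\mid\mathbf y)\to0$ almost surely. Together with boundedness, this proves strong consistency.

*Part 2.* We may assume $\eta<1/2$. Cover $B_{n^{1/2-\eta}}$ by $B_1$ and the $O(\log n)$ shells $B_R\setminus B_{R/2}$ with $R=2^k\le2n^{1/2-\eta}$, $k\ge1$. By (S.5), the bound in (S.6) with $R=1$ also holds for the whole of $B_1$.

Write $R/\sqrt n=e^{-vx_n}$, so that $\log R=(1-v)x_n$ and $v\in[\eta,1]$ for large $n$. By (S.9), $\ell(vx_n)\ge v\eta^\gamma\ell(x_n)$ for large $n$. As $\gamma$ is arbitrary, $\ell(vx_n)\ge(v-o(1))\ell(x_n)$ uniformly in $v$. The right side of (S.6) is therefore at most
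$$\exp\{-(1-v)nx_n-vmnx_n+o(mnx_n)\}.$$
Summing, and applying (S.1) and (S.8), we find that eventually
$$\Pi(B_{n^{1/2-\eta}}\mid\mathbf y)\le\exp\{-\eta(m-1)nx_n+o(mnx_n)\}.$$
The right side tends to zero. ∎

### S.1.5 Proof of Corollary 1

By Theorem 1 along subsequences, consistency forces $\limsup p/p_n^*\le1$. Since $H_n\to w<1$, part 1 follows from (1).

For part 2, let $\omega_n=n\log n/p_n\to\infty$. Choose $0=z_0<z_1<\cdots$ with increasing gaps such that, for $k\ge1$, we have $\omega_n\ge k+2$ whenever $x_n\ge z_k$. Let $\psi$ be the piecewise linear function with $\psi(z_k)=k+1$. It is increasing, concave and unbounded, and $\psi(x_n)\le\omega_n$ for large $n$.

Let $U$ satisfy $\mathbb P(U>x)=1/\psi(x)$ for $x\ge0$, and let $G$ be the law defined by $\theta\mid U\sim\mathcal N(0,e^{-2U})$. This is a shrinkage law with $w=0$, and
$$e^{-\ell(x)}=\mathbb E\big(1+e^{2(x-U)}\big)^{-1/2}\ge\frac1{\sqrt2\,\psi(x)}\qquad(x\ge0).$$
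Hence $m=2\ell(x_n)/\omega_n\le2\log(\sqrt2\,\omega_n)/\omega_n\to0$.

Next, $\ell'(x)e^{-\ell(x)}=\mathbb E\,\varphi(x-U)$, where $\varphi(z)=e^{2z}(1+e^{2z})^{-3/2}$ has integral one and satisfies $\varphi(z)\le e^{-|z|}$. By concavity of $\psi$, the density of $U$ at $z\ge x/2$ is
$$\frac{\psi'(z)}{\psi(z)^2}\le\frac1{z\psi(z)}\le\frac4{x\psi(x)}.$$
Splitting the expectation at $U=x/2$, and using that $\psi$ grows at most linearly, gives
$$\ell'(x)\le\sqrt2\,\{\psi(x)e^{-x/2}+4/x\}=O(1/x).$$
Since $\ell(x)\to\infty$, the law $G$ is regular. Moreover $p\,d_n=O(p/\log n)=o(n)$, so Theorem 2 applies. ∎

### S.1.6 Proof of Theorem 3

We first check the claim about Gambel priors. Exponential Power laws with $q\le2$ are scale mixtures of Normals (West, 1987). By the ratio representation in Theorem 2 of De Iorio et al. (2025), $\log|\theta_1|$ is the difference of independent variables with densities proportional to $\exp(z-Ce^{qz})$ and $e^{aqz}(1+C'e^{qz})^{-a-b}$. Both are log-concave, so the density of the difference is too.

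Put $u=t^{-2}$. Then $u\le n$ and $(s_n+1)\log n=o(u)$. Define
$$\tilde N(B)=\int_Be^{-\|\boldsymbol\epsilon-\mathbf X\mathbf h\|^2/2}\,\mathrm d\Pi,\qquad\tilde Z=\tilde N(\mathbb R^p),\qquad F(\tau)=(e/n)^{n/2}\,\tau^{-n}H(\tau)^p.$$
The posterior mass of $B$ is $\tilde N(B)/\tilde Z$.

*Step 1: the denominator.* We show that, eventually,
$$\tilde Z\ge F(t)\,e^{-2u-o(u)}.\tag{S.11}$$
Let $\mu$ be the mixing law of the variance $\nu$. Since $H(t)=\int(1+u\nu)^{-1/2}\,\mu(\mathrm d\nu)$, there is a probability measure $\mu_t$ with
$$\mu(\mathrm d\nu)=H(t)(1+u\nu)^{1/2}\,\mu_t(\mathrm d\nu).$$
For the indices with $\theta_j^*=0$, draw $\nu_j$ independently from $\mu_t$.

For the other indices set $\nu_j=1/n$, so that $1+u\nu_j\le2$. As $G$ is a scale mixture of Normals, $g(z)\ge ce^{-Cz^2}$ for some $c,C>0$. So for these indices and large $n$, the prior law of $h_j$ dominates $c'n^{-1/2}\mathcal N(0,1/n)$, where $c'>0$ depends only on $G$ and $A$.

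Let $\mathbf C=\mathbf X\operatorname{diag}(\boldsymbol\nu)\mathbf X'$. Integrating out the conditionally Gaussian vector $\mathbf h$ gives
$$\tilde Z\ge e^{-O(s_n\log n)}H(t)^p\,\overline W,$$
where $\overline W$ is the average over $\boldsymbol\nu$ of
$$W=\prod_{j=1}^p(1+u\nu_j)^{1/2}\,\det(\mathbf I+\mathbf C)^{-1/2}\exp\{-\tfrac12\boldsymbol\epsilon'(\mathbf I+\mathbf C)^{-1}\boldsymbol\epsilon\}.$$

Fix $\boldsymbol\nu$. When $W^{-1/2}$ is integrated over $\boldsymbol\epsilon$, each eigenvalue $\lambda\ge1$ of $\mathbf I+\mathbf C$ contributes the factor
$$\lambda^{1/4}\big(1-\tfrac1{2\lambda}\big)^{-1/2}\le\{\lambda(1+1/\lambda)^2\}^{1/4}\le(\lambda+3)^{1/4}.$$
By Jensen's inequality in $\mathbf X$,
$$\mathbb EW^{-1/2}\le\Big\{\mathbb E\det(4\mathbf I+\mathbf C)\Big/\prod_j(1+u\nu_j)\Big\}^{1/4}.$$

Expand the determinant in principal minors and apply the Cauchy–Binet formula. A $k\times k$ standard Gaussian determinant has second moment $k!$. Writing $e_k$ for the elementary symmetric polynomials, we get
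$$\mathbb E\det(4\mathbf I+\mathbf C)=\sum_{k=0}^n\frac{n!\,4^{n-k}}{(n-k)!}\,e_k(\boldsymbol\nu)\le n!\,e^{4u}u^{-n}\prod_j(1+u\nu_j).$$
The inequality uses $(4u)^{n-k}/(n-k)!\le e^{4u}$.

By convexity of $z\mapsto z^{-1/2}$, it follows that $\mathbb E\overline W^{-1/2}\le(n!\,e^{4u}u^{-n})^{1/4}$. By (S.1), eventually
$$\overline W\ge n^{-4}(n!)^{-1/2}e^{-2u}t^{-n}.$$
Stirling's formula now gives (S.11).

*Step 2: thin shells.* Let $S_\tau=\{n\tau^2\le\Delta<n\tau^2(1+n^{-1/2})\}$. For fixed $\mathbf h$, the vector $\boldsymbol\epsilon-\mathbf X\mathbf h$ is $\mathcal N_n(\mathbf 0,\Delta\mathbf I)$, so
$$\mathbb Ee^{-\|\boldsymbol\epsilon-\mathbf X\mathbf h\|^2/2}=(1+\Delta)^{-n/2}\le\Delta^{-n/2}.$$
On $S_\tau$ put $z=\Delta/(n\tau^2)$. Then $z-1-\log z\le1/(2n)$, and
$$\Delta^{-n/2}=(e/n)^{n/2}\tau^{-n}e^{n(z-1-\log z)/2}e^{-\Delta/(2\tau^2)}\le2(e/n)^{n/2}\tau^{-n}e^{-\Delta/(2\tau^2)}.$$
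By (S.5),
$$\mathbb E\tilde N(S_\tau)\le2F(\tau)\,e^{-1/(2\tau^2)}.\tag{S.12}$$

*Step 3: comparison of scales.* The function $v\mapsto H(e^v)$ is the convolution of the density of $\log|\theta_1|$ with $v\mapsto\exp(-e^{-2v}/2)$, so it is log-concave. Hence $v\mapsto\log F(te^v)$ is concave, with derivative $p\,d(t)-n$ at zero. It follows that
$$F(te^v)\le F(t)\,e^{-uv}$$
for $v\le0$ under the hypothesis of part 1, and for $v\ge0$ under that of part 2. Also, $v+e^{-2v}/2\ge|v|$ for all real $v$. So in the respective ranges (S.12) gives
$$\mathbb E\tilde N(S_{te^v})\le2F(t)\,e^{-u|v|}.$$

The shells with $v\in\frac12\log(1+n^{-1/2})\,\mathbb Z$ partition the parameter space. The event in part 1 is covered by those with $v\le-3$, and the event in part 2 by those with $v\ge3$. In either case, summing the geometric series bounds the expected $\tilde N$-mass of the event by $O(\sqrt n)F(t)e^{-3u}$. By (S.1) and (S.11), its posterior probability is eventually at most $e^{-u+o(u)}$, which tends to zero. ∎

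### S.1.7 Proof of Corollary 2

If $b<1/2$, then in both parts $p/p_n^*\to2b<1$ and $p\,d_n/n\to2b>0$. Theorems 1 and 2 give order one. Assume from now on that $b\ge1/2$.

By Proposition 1 of De Iorio et al. (2025), the mixing density of the variance is proportional to $\nu^{b-1}(1+\nu/\xi)^{-a-b}$. Let
$$I_k(t)=\int_0^\infty(t^2+\nu)^{-k}\,\nu^{b-1}(1+\nu/\xi)^{-a-b}\,\mathrm d\nu.$$
Then $H(t)\propto tI_{1/2}(t)$, and so $1-d(t)=t^2I_{3/2}(t)/I_{1/2}(t)$.

As $t\downarrow0$, the substitution $\nu=t^2z$ gives $I_k(t)\sim\mathrm B(b,k-b)\,t^{2(b-k)}$ if $b<k$. If $b=k$ then $I_k(t)\sim2\log(1/t)$, and if $b>k$ then $I_k(t)$ has a finite positive limit. Therefore
$$1-d(t)\ \begin{cases}\sim1/\log(1/t),&b=1/2,\\ \asymp t^{2b-1},&1/2<b<3/2,\\ \asymp t^2\log(1/t),&b=3/2,\\ \asymp t^2,&b>3/2.\end{cases}\tag{S.13}$$

Theorem 3 gives a lower bound when
$$\Phi(t)=\frac1{nt^2}+\frac{p-n}n-\frac pn\,\{1-d(t)\}$$
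is non-negative, and an upper bound when it is non-positive. Every choice of $t$ below satisfies $t\ge n^{-1/2}$ for large $n$, and $t^2\log n\to0$.

*Part 1.* Take $nt^2=\kappa r_n$, with $r_n$ from Table 2 and $\kappa>0$ constant. By (S.13), for large $n$ the quantity $r_n\{1-d(t)\}$ lies between two positive multiples of $\kappa^{\min(b-1/2,\,1)}$, with constants that do not depend on $\kappa$. Thus
$$r_n\Phi(t)=1/\kappa-r_n\{1-d(t)\}$$
is positive for small $\kappa$ and negative for large $\kappa$, once $n$ is large. Since $r_n\to\infty$, the squared error has order $r_n$.

*Part 2.* Let $b=1/2$ and $c<2$. Taking $nt^2=\kappa\log n$ gives $\Phi(t)\log n\to1/\kappa+c-2$. The limit changes sign at $\kappa=1/(2-c)$, so the order is $\log n$.

Let $b=1/2$ and $c>2$. Taking $t=n^{-\gamma}$ with $0<\gamma<1/2$ gives $\Phi(t)\log n\to c-1/\gamma$. Letting $\gamma$ approach $1/c$ from both sides gives the error $n^{1-2/c+o(1)}$.

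Let $b>1/2$. The same choice gives $\Phi(t)\log n\to c>0$ for every $\gamma\in(0,1/2)$. Hence the posterior probability of $\Delta\ge e^{-7}n^{1-2\gamma}$ tends to one almost surely, for every such $\gamma$. ∎
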